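# MULTI-CATEGORY SUPPORT VECTOR MACHINES, TWIN CLASSES AND UNIQUENESS OF THE SOLUTION PATH

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Wang and Shen (2006) asserts that, after a perturbation of the intercept column, the $L_1$-norm multi-category support vector machine (L1MSVM) almost surely has a unique, piecewise linear solution path. We show that uniqueness fails on an open set of designs whenever there are at least three classes and two features, and we prove a sharp replacement that needs no perturbation. Call two classes twins if their Lagrange multipliers coincide. Almost surely, along the entire path, two optimal slope matrices differ only by transfers among twins. Hence the selected features and their total weights are unique for any numbers of observations, features and classes. The slopes themselves are almost surely unique exactly when there are two classes or one feature. For overlapping class distributions we recover uniqueness with exponential probability bounds, one of which is free of the dimension.

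*Key words and phrases:* Feature selection, general position, hinge loss, $L_1$-norm, regularization, uniqueness.

## 1. Introduction

L1MSVM combines the multi-category hinge loss of Lee, Lin and Wahba (2004) with an $L_1$ constraint, so that one linear program both trains a classifier and selects features. Wang and Shen (2006) extended the binary path algorithm of Zhu, Hastie, Rosset and Tibshirani (2003) to this method, and proposed ranking features by their order of entry. Such a ranking is meaningful only if it does not depend on which minimizer is computed. Their Theorem 1 states that, for absolutely continuous inputs including a randomly perturbed intercept column, the minimizer is almost surely unique and piecewise linear in the tuning parameter until the constraint ceases to bind.

The existence of a piecewise linear path follows from parametric linear programming; see Yao and Lee (2014). Uniqueness is more delicate. Tibshirani (2013) proved almost sure uniqueness for $L_1$-penalized problems with differentiable, strictly convex losses. Ali and Tibshirani (2019) and Schneider and Tardivel (2022) treated more general penalties, but these results do not cover the hinge loss. Burges and Crisp (2000) studied the $L_2$-norm machine, where only the intercept is in question. Mangasarian (1979) and Mousavi and Shen (2019) gave criteria for a given solution of a polyhedral problem to be unique, without determining whether they hold for almost every design. To our knowledge, Wang and Shen's theorem has remained the only almost sure uniqueness statement for L1MSVM.

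That statement is false for three or more classes. All decision functions share one design matrix, and this creates ties that survive every small perturbation of the data. Our main result identifies these ties: almost surely, the slopes can be ambiguous only among classes with *identical* multiplier vectors. It holds simultaneously along the path, both with and without the perturbation. In particular, it justifies the feature ranking even where the classifier is not unique.

Section 2 sets up the problem and its multipliers. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

Let $x_i=(x_{i0},\ldots,x_{ip})^T$ and $y_i\in\{1,\ldots,k\}$, $i=1,\ldots,n$, with at least two distinct labels. Class $c$ has a coefficient vector $w_c\in\mathbb R^{p+1}$, consisting of an intercept $w_{c,0}$ and *slopes* $w_{c,j}$, $j\ge1$. Put $f_c(x)=w_c^Tx$, $g_c=f_c+1$, and
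$$l(w)=\sum_i\sum_{c\ne y_i}[g_c(x_i)]_+,\qquad \|w_c\|=\sum_{j\ge1}|w_{c,j}|,\qquad \|w\|=\sum_c\|w_c\|.$$
L1MSVM solves
$$\min_w\ l(w)\quad\text{subject to}\quad \|w\|\le s,\quad \sum_cw_c=0. \tag{2.1}$$
Its regularization form, for $\lambda>0$, is
$$\min_w\ l(w)+\lambda\|w\|\quad\text{subject to}\quad\sum_cw_c=0. \tag{2.2}$$

We treat two settings.

- **(U)** Unperturbed: $x_{i0}=1$. The *free* indices are $j=1,\ldots,p$.
- **(P)** Perturbed, as in Wang and Shen (2006): the $x_{i0}>0$ vary. The free indices are $j=0,\ldots,p$.

"Almost every design" refers to Lebesgue measure on the entries $x_{ij}$ with $j$ free. The *free coefficients* are the $w_{c,j}$ with $j$ free.

Let $V(s)$ be the optimal value of (2.1) and $\mathcal S(s)$ its solution set. On a sublevel set of $l$ with $\|w\|\le s$, each intercept is bounded above, and the intercepts sum to zero. Thus $\mathcal S(s)$ is a nonempty polytope. Let $t^*$ be the least $s$ at which $V$ attains its minimum. Then $V$ is convex, piecewise linear, and strictly decreasing on $[0,t^*]$.

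### 2.1. Multipliers and twin classes

A *dual tuple* consists of $\lambda>0$, $\mu\in\mathbb R^{p+1}$, and vectors $\alpha_c=(\alpha_{ic})_i\in[0,1]^n$ and $z_c\in\{0\}\times[-1,1]^p$, such that
$$\alpha_{i,y_i}=0\ \text{ for all } i,\qquad \sum_i\alpha_{ic}x_i+\lambda z_c=\mu\ \text{ for all } c. \tag{2.3}$$
For any zero-sum $w$,
$$l(w)+\lambda\|w\|\ge\sum_{i,c}\alpha_{ic}g_c(x_i)+\lambda\sum_cz_c^Tw_c=\sum_{i,c}\alpha_{ic}.$$
Equality holds if and only if, for every $c$,
$$\alpha_{ic}g_c(x_i)=[g_c(x_i)]_+\quad(y_i\ne c),\qquad z_{c,j}w_{c,j}=|w_{c,j}|\quad(j\ge1). \tag{2.4}$$
By linear programming duality, for every $\lambda>0$ some tuple has $\sum\alpha_{ic}$ equal to the optimal value of (2.2).

Call a tuple a *multiplier at $s$* if $\sum\alpha_{ic}=V(s)+\lambda s$. If $V$ has slope $-\lambda$ on an interval in $[0,t^*]$, an optimal tuple for (2.2) is a multiplier throughout the closed interval. For any multiplier at $s$,
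$$\mathcal S(s)=\Big\{w:\ \sum_cw_c=0,\ \ \sum_cz_c^Tw_c=s,\ \ (2.4)\text{ holds}\Big\}. \tag{2.5}$$

Given a multiplier, call distinct classes $c,c'$ *twins* if $\alpha_c=\alpha_{c'}$. Equality of the vectors $\alpha_c$ partitions the classes into *blocks*. For a set $B$ of classes, write $w_B=\sum_{c\in B}w_c$ and $g_B=\sum_{c\in B}g_c$. On a block $B$, both $\alpha_c$ and $z_c$ are constant, and we denote them by $\alpha_B$ and $z_B$.

When $s>0$ we have $\alpha\ne0$. Since $\alpha_{i,y_i}=0$, there are then at least two blocks. Also $\mu_0=\sum_i\alpha_{ic}x_{i0}>0$, so that every $\alpha_c$ is nonzero.

## 3. Solution Path

**Theorem 1.** *Let $n,k\ge2$ and $p\ge1$. In either setting, for almost every design, the following hold simultaneously for all labels, all $0<s\le t^*$ and all multipliers at $s$.*

(a) *For each block $B$ and each free $j$, the sum $w_{B,j}$ is constant on $\mathcal S(s)$. In particular, a class without a twin has unique free coefficients.*

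(b) *For each $j\ge1$, the weight $v_j(s)=\sum_c|w_{c,j}|$ is constant on $\mathcal S(s)$. With $v_j(0)=0$, it is continuous on $[0,t^*]$ and linear on every subinterval on which $V$ is linear. Thus all solutions select the same features $\mathcal J(s)=\{j\ge1:v_j(s)>0\}$.*

(c) *The set of optimal slope matrices has dimension at most $(k-2)|\mathcal J(s)|$. The free coefficients are unique if $k=2$, and in setting* (U) *also if $p=1$.*

The next result shows that the ambiguity permitted by Theorem 1 occurs. Let $n_c$ be the number of observations in class $c$.

**Theorem 2.** *Let $2\le m\le\min(p,k-1)$ and $0<\epsilon<k$, and let $\pi_1\ge\cdots\ge\pi_k>0$ sum to one. There are $a_1,\ldots,a_k\in\mathbb R^p$ and $\rho>0$ with the following property. If a sample of any size satisfies*
$$\max_i\|x_i-(1,a_{y_i})\|_\infty<\rho,\qquad \max_c|n_c/n-\pi_c|<\rho,$$
*then $t^*>2k-\epsilon$, and for every $s\in[\epsilon,2k-\epsilon]$ the set of optimal slope matrices has dimension at least $m(m-1)$.*

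Theorem 2 applies in both settings. Give class $c$ probability $\pi_c$ and a density supported in the stated neighborhood. By Hoeffding's inequality, uniqueness then fails with probability at least $1-2k\exp(-2n\rho^2)$. This disproves the uniqueness assertion in Theorem 1 of Wang and Shen (2006). Taking $m=p=k-1$ shows that the dimension bound in Theorem 1(c) is attained on an open set. Taking $\pi_c=n_c/n$, after ordering the classes by size, gives an exact dichotomy.

**Corollary 1.** *In setting* (U)*, fix any labels in which all $k$ classes occur. The optimal slopes are unique for all $s\le t^*$, for almost every design, if and only if $k=2$ or $p=1$.*

**Remark A.** Theorem 1(a) allows any optimal multiplier, such as the one returned by a simplex code. Neither nondegeneracy nor strict complementarity is required. For almost every design, uniqueness is certified by checking that $k$ vectors are distinct.

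**Remark B.** Intercepts must be excluded in setting (U). For two classes of equal size and small $s$, every hinge term is positive for an interval of intercepts, on which the loss is constant and minimal.

### 3.1. Overlapping classes

The classes that become twins in Theorem 2 are well separated. We now show that overlap restores uniqueness. Let $(x_i,y_i)$ be independent copies of $(X,Y)$, where the free coordinates of $X$ have a joint density. Put $\eta(x)=\min_c\Pr(Y=c\mid X=x)$, let $\eta^*$ be the quantile function of $\eta(X)$, and define
$$\psi(t)=\int_0^t\eta^*(u)\,du,\qquad \gamma=\psi\big(\psi(1/k)/4\big).$$

**Theorem 3.** *Suppose $\eta(X)>0$ almost surely, so that $\gamma>0$. In setting* (P)*, suppose also that $1\le X_0\le2$. Let $1\le m\le\min(p,n-2)$. With probability at least*
$$1-8(k+1)\binom pm\Big(\frac{en}{m+2}\Big)^{m+2}\exp\Big(-\frac{n\gamma^2}{128}\Big),$$
*the free coefficients are unique at every $s\in(0,t^*]$ with $|\mathcal J(s)|\le m$.*

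No moment or eigenvalue condition is imposed. For a small constant $C=C(\gamma)>0$, the failure probability is exponentially small in $n$ for the whole path when $p\le Cn$. For general $p$, the same holds for all models with at most $Cn/\log(ep)$ features.

At a prescribed $\lambda$, both the sparsity restriction and the dependence on $p$ can be removed.

**Theorem 4.** *In setting* (U)*, suppose that $\max_j|X_j|\le1$ and $\eta(X)\ge\eta_0>0$ almost surely. For every $p$ and every fixed $\lambda>0$, the optimal slopes of* (2.2) *are unique with probability at least*
$$1-k(1-\eta_0)^n-k2^{k+1}\exp\Big(-\frac{2\eta_0^2\lambda^2}{k^2n}\Big).$$

## 4. Examples

### 4.1. Three observations

Take $k=3$ and $p=2$, with feature vectors $(10,-10)$, $(-10,10)$ and $(-1,-1)$ in classes 1, 2 and 3. The choice
$$\alpha_1=\alpha_2=(0,0,1),\quad \alpha_3=(\tfrac12,\tfrac12,0),\quad \lambda=\tfrac12,\quad z_1=z_2=-z_3=(0,1,1)$$
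satisfies (2.3), so $V(s)\ge3-s/2$. Here $t^*=6$. At $s=4$ the bound is attained by
$$f_3=-1-x_1-x_2,\qquad f_{1},f_2=\tfrac12(1+x_1+x_2)\pm(\delta_0+\delta_1x_1-\delta_2x_2),$$
for every $(\delta_0,\delta_1,\delta_2)$ near $(0,\frac14,\frac14)$. These solutions have different boundaries between classes 1 and 2, but all have $v_1=v_2=2$.

The example also locates the gap in Wang and Shen's proof. They conclude that a direction $u$ vanishes because it satisfies an additional linear equation with continuously distributed coefficients. However, the coefficients of $u_{1,j}$ and $u_{2,j}$ can be the same random variable. The equation then holds identically for $u_1=-u_2$, $u_3=0$.

### 4.2. Gaussian classes

Suppose the classes are Gaussian with a common nonsingular covariance matrix. Given $Y$, each posterior log-odds is normal. Its mean and variance are bounded in terms of the class probabilities and the Mahalanobis distances between class means. For fixed $k$, with these distances bounded and the class probabilities bounded below, $\gamma$ is therefore bounded below independently of $p$, and Theorem 3 applies uniformly in the dimension.

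## 5. Conclusions

A continuous design does not make the L1MSVM classifier unique. It does determine the selected features, their weight paths, and the total slopes of each block of twins, and no perturbation is needed for this. When the classes overlap, the remaining ambiguity is improbable in the ranges covered by Theorems 3 and 4. These two theorems leave open its probability for dense models when $p$ is at least of order $n$ and $\lambda$ is at most of order $\sqrt n$.

## Appendix

We begin with three lemmas.

**Lemma 1.** *For almost every design, the following holds. Take a set $I$ of rows. Form a matrix from some free columns restricted to $I$, together with the indicator vectors of zero or more disjoint nonempty subsets of $I$. This matrix cannot have both a nonzero left null vector and a nonzero right null vector.*

**Proof.** The indicators are linearly independent, so some choice of the free entries gives full rank. Hence some maximal minor is a nonzero polynomial. There are finitely many such matrices. ∎

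In setting (U), column $0$ restricted to $I$ is an indicator. Thus Lemma 1 covers every submatrix of the design in both settings.

The next proof uses a classical observation on matrices of maximal rank; see Flanders (1962).

**Lemma 2.** *For almost every design, all labels, all $0<s\le t^*$, every multiplier at $s$, and every difference $d$ of two elements of $\mathcal S(s)$,*
$$\sum_c\alpha_{ic}d_{c,j}=0\qquad\text{for all $i$ and all free $j$.}$$

**Proof.** Let
$$\mathcal E=\{(i,c):0<\alpha_{ic}<1\},\quad \mathcal E_+=\{(i,c):\alpha_{ic}=1\},\quad \mathcal A=\{(c,j):j=0\text{ or }|z_{c,j}|=1\}.$$
Let $M$ be the matrix of the linear map
$$(u,t,\lambda',\mu')\mapsto\Big(\sum_{i:(i,c)\in\mathcal E}u_{ic}x_{ij}+t\sum_{i:(i,c)\in\mathcal E_+}x_{ij}+\lambda'z_{c,j}-\mu'_j\Big)_{(c,j)\in\mathcal A}.$$
There are finitely many choices of the three sets and of the values of $z$ on $\mathcal A$. For each choice, $M$ is an affine function of the free entries of the design. Outside a null set, every one of these matrices therefore has its maximal possible rank.

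By (2.3), $Mv=0$ for $v=(\alpha_{\mathcal E},1,\lambda,\mu)$. By (2.4) and (2.5), $d$ is supported on $\mathcal A$, and
$$x_i^Td_c=0\ \text{ on }\mathcal E,\qquad \sum_{(i,c)\in\mathcal E_+}x_i^Td_c=0,\qquad \sum_cz_c^Td_c=0,\qquad\sum_cd_c=0.$$
The second equality says that the two solutions have equal loss. Together these give $d^TM=0$.

Fix $i$ and a free $j$, and let $N=\partial M/\partial x_{ij}$. Choose a basis $Mv_1,\ldots,Mv_r$ of the range of $M$. If $Nv$ were outside that range, then for small $\epsilon\ne0$ the vectors
$$(M+\epsilon N)v_1,\ \ldots,\ (M+\epsilon N)v_r,\quad \epsilon^{-1}(M+\epsilon N)v=Nv$$
would be independent, contradicting maximality of the rank. Hence $0=d^TNv=\sum_c\alpha_{ic}d_{c,j}$. ∎

**Lemma 3.** *Let $w\in\mathcal S(s)$ and fix a multiplier at $s$.*

(a) *If $c,c'$ are twins, then $g_c(x_i)\le0$ whenever $y_i=c'$.*

(b) *In setting* (U)*, with $\beta_i=\sum_b\alpha_{ib}$, every class $c$ satisfies $2\lambda\|w_c\|\le\sum_{i:y_i=c}\beta_ig_c(x_i)$.*

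**Proof.** For (a), use (2.4) and $\alpha_{ic}=\alpha_{ic'}=0$.

For (b), equation (2.3) and $x_{i0}=1$ give
$$\sum_b\sum_i(\alpha_{ib}-\alpha_{ic})g_c(x_i)=\lambda\sum_b\sum_{j\ge1}(z_{c,j}-z_{b,j})w_{c,j}.$$
On the left, the terms with $y_i\ne c$ are nonpositive by (2.4), and the others have $\alpha_{ic}=0$. On the right, all terms are nonnegative. If $w_{c,j}\ne0$, the zero-sum constraint provides a class $b$ with $w_{b,j}$ of the opposite sign, and its term is $2|w_{c,j}|$. ∎

**Proof of Theorem 1.** Fix a design satisfying Lemmas 1 and 2. We view the $\alpha_B$ as distinct points of $\mathbb R^n$, lying on hyperplanes whose normals are columns of the design. This view is suggested by Whiteley (1989), where dependent incidence conditions with generic normals force points to coincide. No result of that paper is used.

*Reduction to an edge.* Let $F_c$ be the polyhedron of vectors $w_c$ satisfying (2.4), and let $F_B=\sum_{c\in B}F_c$. Every $w_B\in F_B$ satisfies $z_{B,j}w_{B,j}=|w_{B,j}|$ for $j\ge1$, as well as
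$$\alpha_{iB}>0\ \Rightarrow\ g_B(x_i)\ge0;\qquad \alpha_{iB}<1\text{ and }y_i\notin B\ \Rightarrow\ g_B(x_i)\le0. \tag{A.1}$$
By (2.5), the block sums of solutions form the polytope
$$Q=\Big\{(w_B)\in\prod_BF_B:\ \sum_Bw_B=0,\ \sum_Bz_B^Tw_B=s\Big\}.$$

Suppose (a) fails. Since the graph of a polytope is connected, $Q$ has an edge whose direction $d=(d_B)$ has a nonzero free coordinate. Let $(w_B)$ be the midpoint of that edge, and define the linear spaces
$$L_B=\{u:\ w_B\pm\epsilon u\in F_B\text{ for some }\epsilon>0\}.$$
Then $d_B\in L_B$, which implies
$$d_{B,j}\ne0,\ j\ge1\ \Rightarrow\ w_{B,j}\ne0;\qquad 0<\alpha_{iB}<1\ \Rightarrow\ x_i^Td_B=0. \tag{A.2}$$
Because $(w_B)$ is interior to an edge, the vectors $u\in\prod L_B$ with $\sum u_B=0$ and $\sum z_B^Tu_B=0$ are exactly the multiples of $d$. Dropping one scalar constraint in (P), or two in (U), we see that
$$K=\Big\{u\in\prod_BL_B:\ \sum_Bu_{B,j}=0\text{ for all free }j\Big\}$$
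has dimension at most 2 in (P) and at most 3 in (U).

Lemma 2 and the zero-sum constraint show that each free column of $d$ is an affine dependence among the $\alpha_B$. That is,
$$\sum_Bh(\alpha_B)d_{B,j}=0\qquad\text{for all affine }h:\mathbb R^n\to\mathbb R\text{ and all free }j. \tag{A.3}$$
Consequently $(h(\alpha_B)d_B)_B\in K$ for every affine $h$. These vectors form a space of dimension $1+\dim\Pi$, where $\Pi$ is the affine hull of $\{\alpha_B:d_B\ne0\}$. Hence $\dim\Pi\le1$ in (P), and $\dim\Pi\le2$ in (U).

We record two facts. First, (2.3) gives $z_{B,j}=\zeta_j(\alpha_B)$ for the affine functions
$$\zeta_j(a)=\Big(\mu_j-\sum_ia_ix_{ij}\Big)\Big/\lambda,\qquad j=0,\ldots,p.$$
In particular, $\zeta_0$ vanishes on $\Pi$. The second fact is the following.

(∗) *Suppose $d_B\ne0$, $a\ne0$, and $\sum_ia_ix_{ij}=0$ whenever $d_{B,j}\ne0$. Then $\alpha_B$ does not lie strictly between two other block points on a line with direction $a$.*

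Otherwise $0<\alpha_{iB}<1$ whenever $a_i\ne0$, so $x_i^Td_B=0$ for these $i$ by (A.2). The submatrix indexed by the supports of $a$ and $d_B$ would then contradict Lemma 1.

*The collinear case.* Suppose $\dim\Pi\le1$. A nonzero affine dependence among distinct points involves at least three of them. Thus $\Pi$ is a line, with direction $a$ say, and some $\alpha_B$ with $d_B\ne0$ lies strictly between two other block points on it.

If $d_{B,j}\ne0$ with $j\ge1$, then column $j$ of $d$ involves at least three points of $\Pi$. By (A.2), $\zeta_j=\pm1$ at each of them. Two of these values agree, so $\zeta_j$ is constant on $\Pi$, which means $\sum_ia_ix_{ij}=0$. This equality also holds for $j=0$, contradicting (∗). Part (a) is now proved in setting (P).

*The planar case.* Suppose we are in (U) and $\dim\Pi=2$. Then the vectors $(h(\alpha_B)d_B)_B$ fill $K$.

Let $G_B=w_B+(|B|,0,\ldots,0)^T$ be the coefficient vector of $g_B$. Conditions (2.4) are preserved when $g_c$ is multiplied by a positive number. Hence $G_B\in L_B$, and so $(G_B)\in K$. Therefore some affine $h$ satisfies
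$$G_B=h(\alpha_B)d_B\qquad\text{for all }B. \tag{A.4}$$

Let $\Sigma=\{B:\|w_B\|>0\}$, and let $J$ be the set of $j\ge1$ with $w_{B,j}\ne0$ for some $B$. Both are nonempty because $s>0$. For $B\in\Sigma$, (A.4) gives $d_B\ne0$, $\alpha_B\in\Pi$ and $h(\alpha_B)\ne0$. Let $C$ be the convex hull of $\{\alpha_B:B\in\Sigma\}$.

Fix $j\in J$. The sets $\Sigma_j^\pm=\{B:\pm w_{B,j}>0\}$ are both nonempty. Applying (A.3) to the affine functions $(1\pm\zeta_j)/2$ gives
$$\sum_{B\in\Sigma_j^\pm}\frac{w_{B,j}}{h(\alpha_B)}=\sum_{B\in\Sigma_j^\pm}d_{B,j}=0.$$
Thus $h(\alpha_B)$ takes both signs on each of $\Sigma_j^+$ and $\Sigma_j^-$. Since $|\zeta_j|\le1$ on $C$, the sets $C\cap\{\zeta_j=1\}$ and $C\cap\{\zeta_j=-1\}$ are parallel edges of the polygon $C$, and $h$ changes sign strictly on each.

An affine function changes sign strictly on at most two edges of a convex polygon. The pair of edges is therefore the same for every $j\in J$, and every $\alpha_B$ with $B\in\Sigma$ lies on one of them. Their common direction $a$ satisfies
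$$\sum_ia_ix_{ij}=0,\qquad j\in J\cup\{0\}. \tag{A.5}$$
By (A.2) and (∗), $\Sigma$ consists of just the four blocks at the endpoints. Number them $1,\ldots,4$, with $1,2$ on one edge and $3,4$ on the other, so that $\alpha_1-\alpha_2$ and $\alpha_3-\alpha_4$ are positive multiples of $a$.

Four points spanning a plane have only one affine dependence up to scale. The slope columns of $d$ are supported on $\Sigma$, so (A.3) and (A.4) show that the four slope vectors are multiples of the slope vector $r$ of $w_1$. Moreover, $z_{1,j}=z_{2,j}=-z_{3,j}=-z_{4,j}$ for $j\in J$. With $\xi_i=\sum_{j\in J}r_jx_{ij}$, we can therefore write
$$g_B(x_i)=\theta_B(\xi_i-\tau_B),\qquad \theta_1,\theta_2>0>\theta_3,\theta_4.$$

If $a_i>0$, then $\alpha_{i1},\alpha_{i3}>0$ and $\alpha_{i2},\alpha_{i4}<1$. The label $y_i$ belongs to at most one of blocks 2 and 4. Applying (A.1), and arguing symmetrically for $a_i<0$, we obtain
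$$a_i>0\ \Rightarrow\ \xi_i\in[\tau_1,\tau_3]\setminus(\tau_2,\tau_4);\qquad a_i<0\ \Rightarrow\ \xi_i\in[\tau_2,\tau_4]\setminus(\tau_1,\tau_3).$$
So neither of the sets $T_\pm=\{\xi_i:\pm a_i>0\}$ meets the interior of the other's convex hull.

By (A.5), $\sum a_i=\sum a_i\xi_i=0$. Thus $T_+$ and $T_-$, weighted by $|a_i|$, have the same total weight and the same mean. This mean lies in the relative interior of both hulls, which forces the hulls to coincide. It follows that $\xi_i$ takes at most two values on $I=\{i:a_i\ne0\}$, and that $a$ sums to zero on each level set.

Consider the matrix with rows $I$ formed from the indicators of these level sets and the columns in $J$. It has $a$ as a left null vector. It also has a nonzero right null vector, because $r\ne0$ and $\xi$ is a combination of the indicators on $I$. This contradicts Lemma 1 and completes the proof of (a).

*Feature weights and piecewise linearity.* By (2.4), $\sum_c|w_{c,j}|=\sum_Bz_{B,j}w_{B,j}$, which is constant on $\mathcal S(s)$ by (a). If $V$ is linear on $[s',s'']\subset[0,t^*]$, linear interpolation between solutions at $s'$ and $s''$ gives solutions throughout the interval. One multiplier serves the whole interval, so the same formula shows that $v_j$ is linear there. Finitely many such closed intervals cover $[0,t^*]$, which proves (b).

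*Dimension.* Each block imposes one linear constraint on the slopes of each selected feature, and there are at least two blocks. This gives the bound in (c). If $k=2$, both blocks are singletons.

Finally, let $p=1$ in (U), and suppose two solutions have different slopes. By (a) and the sign conditions in (2.4), their midpoint has twins $c,c'$ with nonzero slopes of the same sign. The half-lines $\{g_c>0\}$ and $\{g_{c'}>0\}$ are then nested. But Lemma 3 gives a sample point in each that is outside the other, a contradiction. ∎

Two of the remaining proofs use the *merged problem* for a proper subset $B$ of the classes. Its variables are $w_B$ and $w_c$, $c\notin B$, summing to zero, with $g_B(x)=w_B^Tx+|B|$. Its loss and norm are
$$\tilde l=\sum_{i:y_i\notin B}[g_B(x_i)]_++\sum_i\sum_{c\notin B,\,c\ne y_i}[g_c(x_i)]_+,\qquad \|w_B\|+\sum_{c\notin B}\|w_c\|.$$
Passing from $w$ to these variables increases neither the loss nor the norm.

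**Proof of Theorem 2.** Let $B=\{1,\ldots,m\}$ and $R=8km/\epsilon$. Let $e_j$ be the unit vectors of $\mathbb R^p$, and put $\mathbf 1=e_1+\cdots+e_m$. Define
$$a_c=R(e_c-\mathbf 1/m)\quad(c\le m),\qquad a_c=a_*=-\mathbf 1\quad(c>m).$$
In this proof $x^{(j)}$ denotes the $j$th feature of $x$, and $\bar x=m^{-1}\sum_{j\le m}x^{(j)}$.

*The limiting problem.* Consider the merged problem with mass $\pi_c$ and label $c$ at $(1,a_c)$, and with norm at most $s\le2k$. Put $\pi_*=\sum_{c>m}\pi_c$. Regard $q=\sum_{c>m}g_c=k-g_B$ as an affine function on $\mathbb R^p$, with slopes $q_j$. The norm constraint implies $\sum_j|q_j|\le s/2$.

The loss at $a_c$, $c\le m$, is at least $\pi_c[q(a_c)]_+$. The loss at $a_*$ is
$$\pi_*[g_B(a_*)]_++\sum_{c>m}(\pi_*-\pi_c)[g_c(a_*)]_+\ \ge\ \pi_*k-\pi_{m+1}q(a_*).$$
Also $q(a_*)=m^{-1}\sum_{c\le m}q(a_c)-\sum_{j\le m}q_j$. The total loss is therefore at least
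$$\pi_*k+\sum_{c\le m}\Big(\pi_c[q(a_c)]_+-\frac{\pi_{m+1}}m q(a_c)\Big)+\pi_{m+1}\sum_{j\le m}q_j\ \ge\ \pi_*k-\frac{\pi_{m+1}s}2.$$
The last bound is attained by $g_{m+1}=-s\bar x/2$ and $g_c=0$ for $c>m+1$.

Since $\pi_c>\pi_{m+1}/m>0$ for $c\le m$, equality requires $q(a_c)=0$ for $c\le m$, $\sum_{j\le m}q_j=-s/2$, and $q_j=0$ for $j>m$. These conditions determine $q$. Thus every limiting solution has
$$g_B=k+s\bar x/2. \tag{A.6}$$

*Stability.* As $\rho\to0$, $\tilde l/n$ converges to the limiting loss uniformly on bounded sets, and uniformly over the samples allowed in the theorem. The merged solutions for $s\le2k$ stay in a fixed bounded set. Indeed, each intercept is bounded above because a fixed positive fraction of the sample has another merged label, and the intercepts sum to zero.

Along any sequence with $\rho\to0$ and convergent $s$, every limit point of merged solutions is therefore a limiting solution. Hence the normalized merged optimal value converges to $\pi_*k-\pi_{m+1}s/2$, and the coefficients of $g_B$ converge to those in (A.6), uniformly for $s\in[0,2k]$.

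*Splitting.* Let $s\in[\epsilon,2k-\epsilon]$ and take a merged solution. For an $m\times m$ matrix $\Delta$ with zero column sums, set
$$g_c=\frac{g_B}m+\frac{2k}R\,(x^{(c)}-\bar x)+\sum_{j\le m}\Delta_{cj}x^{(j)},\qquad c\le m.$$
These functions sum to $g_B$. Under (A.6) and with $\Delta=0$, for $j\le m$ and distinct $c,c'\le m$,
$$w_{c,j}\ge\frac{\epsilon}{4m^2},\qquad g_c(a_*)\ge\frac\epsilon{2m},\qquad g_c(a_{c'})=-\frac km.$$
For small $\rho$ and $\Delta$, these strict signs persist for the actual coefficients and sample points, uniformly in $s$. For $j>m$ we have $w_{c,j}=w_{B,j}/m$.

The split therefore has exactly the merged loss and the merged norm, and so it solves (2.1). The matrices $\Delta$ supply $m(m-1)$ independent slope directions.

Finally, run the construction with $\epsilon/2$ in place of $\epsilon$. For small $\rho$, convergence of the optimal values gives $V(2k-\epsilon/2)<V(2k-\epsilon)$, whence $t^*>2k-\epsilon$. ∎

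**Proof of Theorem 3.** We use the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5). For a class of sets with $n$th shatter coefficient $S_n$, the largest deviation between empirical and true probabilities exceeds $\epsilon$ with probability at most $8S_n\exp(-n\epsilon^2/32)$.

Let $H$ range over the open and closed half-spaces, including the trivial ones, that depend on $x_0$ and at most $m$ features. Apply the inequality with $\epsilon=\gamma/2$ to the sets $H\times\{c\}$ and $H\times\{1,\ldots,k\}$. Half-spaces in $\mathbb R^{m+1}$ have VC dimension $m+2$, so Sauer's lemma gives
$$S_n\le(k+1)\binom pm\Big(\frac{en}{m+2}\Big)^{m+2}.$$
Thus, with the stated probability, all deviations are at most $\epsilon$ and Theorem 1 applies. We work on this event. By the definition of $\psi$,
$$\Pr(X\in H,\,Y=c)\ge\psi(\Pr(X\in H)). \tag{A.7}$$
In particular, every class occurs in the sample.

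Suppose the free coefficients are not unique at some $s$ with $|\mathcal J(s)|\le m$. By Theorem 1, there are twins $c,c'$ and a solution in which $w_c$ has a nonzero free coefficient. Fix this solution, and put $\kappa=\psi(1/k)$. Since $\psi(t)\le t/2$, we have $\epsilon\le\kappa/16$.

Because $\sum_bg_b=k$, some class $b$ has $\Pr(g_b(X)>0)\ge1/k$. By (A.7), at least $n(\kappa-\epsilon)$ observations have $g_b(x_i)>0$ and $y_i\ne b$, and hence $\alpha_{ib}=1$. Therefore
$$n(\kappa-\epsilon)\le\mu_0=\sum_i\alpha_{ic}x_{i0}\le2\,\#\{i:g_c(x_i)\ge0\}.$$
The hyperplane $\{g_c=0\}$ has probability zero, so
$$\Pr(g_c(X)>0)\ge(\kappa-\epsilon)/2-\epsilon\ge\kappa/4.$$
By (A.7), the set $\{g_c>0\}\times\{c'\}$ has probability at least $\gamma>\epsilon$. By Lemma 3(a) it contains no observation, a contradiction. ∎

**Proof of Theorem 4.** *Reduction to Theorem 1.* For fixed $\lambda$, repeat the proof of Lemma 2 with the variable $\lambda'$ replaced by $t\lambda$. The difference $d$ of two solutions of (2.2) is a left null vector of the resulting matrix, because the two objective values agree. Thus, almost surely, $\sum_c\alpha_{ic}d_{c,j}=0$ for $j\ge1$, and (2.3) gives $\sum_cz_c^Td_c=0$.

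All solutions therefore have the same norm $s\le t^*$, and they form $\mathcal S(s)$. Either all slopes vanish or Theorem 1 applies.

The same conclusion holds for the regularization form of each merged problem. Indeed, multiplying all its functions $g$ by $(k-|B|+1)/k$ turns it into (2.2) for the merged labels, with the same $\lambda$.

*A conditional tail bound.* Fix $B$ with $2\le|B|<k$. Condition on the design and the merged labels, assuming that the latter take at least two values. Choose the lexicographically smallest solution $\bar w$ and optimal dual tuple of the merged problem. Let $\beta_i\in[0,k]$ be the row sums of its multiplier. Put $\nu_j=|\bar w_{B,j}|/\|\bar w_B\|$ for $j\ge1$, or $\nu_j=1/p$ if $\|\bar w_B\|=0$. All these quantities are fixed by the conditioning.

For $y_i\in B$ and $c\in B$, let $q_{ic}=\Pr(Y=c\mid X=x_i,Y\in B)$, which is at most $1-\eta_0$. Define
$$\omega_{ic}=\frac{I(y_i=c)-q_{ic}}{1-q_{ic}},\qquad T_j=\max_{c\in B}\Big|\sum_{i:y_i\in B}\beta_i\omega_{ic}x_{ij}\Big|,\qquad Z_B=\frac12T_0+\frac12\sum_{j\ge1}\nu_jT_j.$$
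For each $c$ and $j$, the summands are conditionally independent, have mean zero, and have ranges of length at most $k/\eta_0$. Hoeffding's (1963) lemma bounds the conditional expectation of $\exp(\theta T_j)$, for $\theta>0$, by
$$2k\exp\big(\theta^2nk^2/(8\eta_0^2)\big).$$
By convexity, the same bound holds for $\exp(\theta Z_B)$. Optimizing over $\theta$ in Markov's inequality gives
$$\Pr(Z_B\ge\lambda)\le2k\exp\big(-2\eta_0^2\lambda^2/(k^2n)\big). \tag{A.8}$$

*Nonuniqueness forces a large $Z_B$.* All classes occur except with probability at most $k(1-\eta_0)^n$. Suppose they do, and that the slopes are not unique. Fix a solution $w$ and an optimal tuple. Theorem 1 and (2.4) give a block $B$ with $2\le|B|<k$ and $\|w_B\|>0$.

Keeping one copy of $(\alpha_B,z_B)$ yields a dual tuple for the merged problem. It satisfies (2.4) together with the merged version of $w$, so both are optimal. In this tuple the merged class has no twin. By Theorem 1(a) for the merged problem, $w_B$ and $\bar w_B$ have the same slopes.

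For $y_i\in B$ we have $\omega_{i,y_i}=1$. For the other $c\in B$, both $\omega_{ic}$ and $g_c(x_i)$ are nonpositive, the latter by Lemma 3(a). Lemma 3(b), applied to the merged problem with the tuple that defines $\beta$, now gives
$$2\lambda\|w_B\|\le\sum_{i:y_i\in B}\beta_ig_B(x_i)\le\sum_{c\in B}\sum_{i:y_i\in B}\beta_i\omega_{ic}g_c(x_i). \tag{A.9}$$

Each $g_c$, $c\in B$, is nonnegative at some observation because $\alpha_c\ne0$, and nonpositive at an observation of a twin class. Since $|x_{ij}|\le1$, its constant term is at most $\|w_c\|$ in absolute value. Also $\sum_{c\in B}|w_{c,j}|=|w_{B,j}|=\nu_j\|w_B\|$ for $j\ge1$.

The right side of (A.9) is therefore at most $2\|w_B\|Z_B$, so $Z_B\ge\lambda$. Summing (A.8) over the fewer than $2^k$ sets $B$ completes the proof. ∎
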